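# The strength of the 2-partition inequalities for the k-way equipartition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-way equipartition problem asks for a cheapest split of $kS$ vertices into $k\ge2$ divisions of size $S\ge3$. We ask how good a bound the cutting planes in Mitchell's study of this problem can give if all of them are added. We measure a relaxation by the largest factor, over all edge weights, by which it overstates the possible saving over a random equipartition. With all 2-partition inequalities, this factor has order $S$ when $S\le k$, and order
$$k\log(2S/k)+k^{1/4}\sqrt{S/\log k}$$
when $S\ge k$. For $k\ge4$, Mitchell's other inequalities do not change the order. In this measure, the linear bound is within a constant factor of the semidefinite bound exactly when $S=O(k^{3/2}\log^3k)$. With only the 2-partition inequalities that his algorithm searches for, the threshold falls to $S=O(k)$. For even $S$ we also find the exact factor for the clique inequalities.

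**Keywords:** Graph equipartition, cutting planes, 2-partition inequalities, semidefinite programming, worst-case analysis.

## 1 Introduction

Let $V$ be a set of $n=kS$ vertices, with $k\ge2$ and $S\ge3$, and let each edge $ij$ of the complete graph on $V$ have a real weight $c_{ij}$. An *equipartition* splits $V$ into $k$ *divisions* of $S$ vertices. Its incidence vector has $x_{ij}=1$ when $i$ and $j$ share a division and $x_{ij}=0$ otherwise. The **k-way equipartition problem** is to minimize $c^Tx$ over the convex hull $Q$ of these vectors.

Mitchell [18] starts from the relaxation
$$\bar Q=\{x:\ 0\le x\le1,\ \ x(\delta(v))=S-1\ \text{ for all }v\in V\}$$
and studies cutting planes for it. Among them are the *2-partition inequalities* of Grötschel and Wakabayashi [11],
$$x(U,W)-x(U)-x(W)\le\min\{|U|,|W|\}\qquad(U\cap W=\emptyset).\tag{1}$$
Let $T$ be the set of points of $\bar Q$ that satisfy all of them. Let $T_2$ be the larger set obtained by imposing (1) only when $\min\{|U|,|W|\}\le2$. This covers the triangle inequalities and the other instances of (1) that the algorithm in [18] searches for.

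Let $P$ be the set of points of $\bar Q$ that satisfy the following families:

- *Clique inequalities:* $x(U)\le p\binom S2+\binom q2$ when $|U|=pS+q$ and $0\le q<S$.
- *Cycle inequalities:* the sum of $x$ over a cycle of length $pS+1$ is at most $p(S-1)$.
- *The inequalities of Chopra and Rao [7]:* $x(U)\ge1$ when $|U|=k+1$.
- *Local inequalities:* every valid inequality $a^Tx\le b$ with $a\ge0$ whose support meets at most $3S$ vertices.

The last family contains the remaining inequalities of [18, §4.3]. Finally, let $\Sigma$ be the semidefinite relaxation. It consists of the $x\in\bar Q$ for which the matrix $X$, with unit diagonal and off-diagonal entries $x_{ij}$, is positive semidefinite.

Lisser and Rendl [17] found experimentally that linear bounds do better with many small divisions, and semidefinite bounds with a few large ones. On the football instance of [18], adding the semidefinite constraint to the cutting planes raised the bound by a single unit. Where does the change occur, and would it move if every one of these cutting planes were used?

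Percentage gaps cannot settle this, because they depend on the origin of the objective. One run in [18, Table 2] has a gap of 0.15% or 10.8%, according to the convention. We therefore measure from the mean. A uniformly random equipartition has expected incidence vector $\bar x$, with all entries equal to $\mu=(S-1)/(n-1)$. The **dilation factor** $\rho(R)$ of a relaxation $R$ is the least $\rho$ such that
$$c^T\bar x-\min_{x\in R}c^Tx\ \le\ \rho\,\Big(c^T\bar x-\min_{x\in Q}c^Tx\Big)\qquad\text{for all }c.$$
Equivalently, it is the least $\rho$ with $R-\bar x\subseteq\rho(Q-\bar x)$. Adding a constant to all weights changes neither side, so the factor is the same for metric weights.

Our main result, Theorem 5, determines these factors up to absolute constants.

| Relaxation | $S\le k$ | $S\ge k$ |
|---|---|---|
| $\bar Q$ or $T_2$ | $S$ | $S$ |
| $T$ | $S$ | $k\log(2S/k)+k^{1/4}\sqrt{S/\log k}$ |
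| $\Sigma$ or $\Sigma\cap T$ | $S$ | $k\log(2S/k)$ |

For $k\ge4$, intersecting with $P$ changes no entry. (For $k\le3$ the local inequalities describe $Q$ completely.)

The middle row is the subject of this paper, and the other two are benchmarks. We show that, for $S\ge k$, a point of $T$ can need a dilation much larger than $k\log(2S/k)$ only if its matrix has a large negative eigenvalue. We then determine how large that eigenvalue can be.

Later work on the problem includes the branch-and-price method of Ji and Mitchell [13] and the facets found by Labbé and Özsoy [15]. We know of no earlier estimate of $\rho(T)$. Ranking families of cuts by their worst case follows Goemans [10], and measuring from a random solution follows Håstad and Venkatesh [12]. Feo and Khellaf [9] built equipartitions from matchings, obtaining ratios $S-1$ and $S$ for maximizing nonnegative weights. We use their idea in §2.1.

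For quadratic optimization over $\{\pm1\}^n$, the corresponding semidefinite factor is $\Theta(\log n)$. The upper bound appears in Nemirovski *et al.* [19] and Charikar and Wirth [6], and the lower bound is due to Alon *et al.* [1]. The truncation in §4 and the net in §5.2 are adapted from this work. Khot and Naor [14] treat several clusters when the weight matrix is positive semidefinite. Laurent and Varvitsiotis [16] make a comparison in the direction opposite to ours, bounding how far semidefinite points can violate clique-web inequalities.

Bilu and Linial [4] and Trevisan [20] relate eigenvalues to test vectors with entries $0,\pm1$. Bhaskara *et al.* [3] note that a star separates the two by a factor of order $\sqrt n$. A star suffices for us when $k$ is bounded. The additional factor $k^{1/4}/\sqrt{\log k}$ comes from a construction with about $\log k$ scales.

### 1.1 Notation

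We write $x(U)$, $x(U,W)$ and $x(\delta(U))$ for the sums of $x$ over the edges inside $U$, between $U$ and $W$, and leaving $U$. The vector of ones is $e$, and $e_A$ is the indicator vector of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices. Logarithms are natural, and all implied constants are absolute.

For $x\in\bar Q$ put
$$\Lambda(x)=\max\{0,-\lambda_{\min}(X)\}.$$
The matrix $X$ has entries in $[0,1]$ and row sums $S$. Hence $\|X\|\le S$, and each row has squared length at most $S$.

With $z=e_W-e_U$, inequality (1) reads
$$z^TXz\ge|e^Tz|.\tag{2}$$
This holds automatically if $U$ or $W$ is empty. We call $x\in\bar Q$ *sign-positive* if $z^TXz\ge0$ for all $z\in\{0,\pm1\}^V$. All points of $T$ and of $\Sigma$ are sign-positive.

On $\bar Q$, a clique inequality is equivalent to $x(\delta(U))\ge q(S-q)$. This is unchanged by complementing $U$, and it follows from $x\le1$ when $|U|\le S$. Thus all clique inequalities hold if
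$$x(\delta(U))\ge S^2/4\qquad\text{whenever }S<|U|\le n/2.\tag{3}$$

## 2 Polyhedral theory for the dilation factor

Let $\Pi$ be the orthogonal projection of edge vectors onto the subspace where all degree sums vanish. Its kernel consists of the vectors with entries $u_i+u_j$, and $\Pi x=x-\bar x$ for $x\in\bar Q$. We apply $\Pi$ to a symmetric matrix by ignoring the diagonal. Define
$$N(Y)=\min\{\lambda\ge0:\ \Pi Y\in\lambda(Q-\bar x)\}.$$
The polytope $Q$ has dimension $\binom n2-n$ [18, Theorem 2], and $\bar x$ is the average of its vertices, so $N$ is finite. It is convex and positively homogeneous, and $\rho(R)=\max_{x\in R}N(x)\ge1$.

Suppose that $A$ is symmetric and $z^TAz\ge0$ for all $z\ge0$. Then $\langle A,X\rangle\ge0$ on $Q$. Writing $\bar X$ for the matrix of $\bar x$, we obtain
$$N(x)\,\langle A,\bar X\rangle\ \ge\ \langle A,\bar X\rangle-\langle A,X\rangle\qquad(x\in\bar Q).\tag{4}$$
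An eigenvector $y$ for a negative eigenvalue of $X$ is orthogonal to $e$. Taking $A=yy^T$ gives
$$N(x)\ge1+\frac{\Lambda(x)}{1-\mu}\qquad\text{if }\Lambda(x)>0.\tag{5}$$

### 2.1 Matchings

Edmonds [8] showed that $y\ge0$ is a convex combination of matchings if and only if its degree sums are at most one and $y(U)\le(|U|-1)/2$ for all odd sets $U$.

**Lemma 1** *Let $M$ be the incidence vector of a matching with $\lfloor n/2\rfloor$ edges. Then $N(M)\le3$, and $N(M)\le(n-2)/(n-S)$ if $S$ is even. Moreover, $\rho(\bar Q)\le11S$.*

**Proof:** Take an equipartition in which each division contains $\lfloor S/2\rfloor$ edges of the matching, and average it over all permutations of $V$ that preserve the matching. The result $x\in Q$ has one value $b$ on the matching and one value $a$ on the other edges between covered vertices. It is constant on the edges at the exposed vertex, if there is one. Thus $\Pi x=(b-a)\Pi M$.

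- If $S$ is even, then $b=1$ and $a=(S-2)/(n-2)$.
- If $S$ is odd and $k$ is even, then $b=1-1/S$ and $a=(S-1-b)/(n-2)\le b/2$.
- If both are odd, then $b\ge2/3$ and $a\le(S-1)/(n-3)\le1/3$.

This proves the bounds on $N(M)$.

Given $x\in\bar Q$, set $y_{ij}=\frac{x_{ij}}{3(S-1)}+\frac2{3(n-1)}$. The degree sums of $y$ equal one, and $y(\delta(U))\ge\frac{4(n-2)}{3(n-1)}\ge1$ for $2\le|U|\le n-2$. By Edmonds' theorem, $\frac{2\lfloor n/2\rfloor}{n}y$ is a convex combination of matchings, necessarily of size $\lfloor n/2\rfloor$. Hence $N(x)\le3(S-1)\cdot\frac98\cdot3\le11S$. □

**Theorem 1** *If $S$ is even, the relaxation given by $\bar Q$ and the clique inequalities has dilation factor exactly*
$$\frac{(S-1)(n-2)}{n-S}.$$
*If also $k\ge4$, adding the triangle and cycle inequalities leaves this value unchanged.*

**Proof:** An odd set has $q\ne0$, so its clique inequality gives $x(\delta(U))\ge S-1$. Thus $x/(S-1)$ is a convex combination of perfect matchings, and Lemma 1 gives the upper bound.

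Split $V$ into halves. Put $x_{ij}=2(S-1)/n$ between the halves and $x_{ij}=0$ inside them. Then $x(\delta(U))\ge(S-1)|U|(1-|U|/n)$, so (3) holds. For $k\ge4$ the entries are at most $(S-1)/(2S)$, which implies the triangle and cycle inequalities. Finally $\Lambda(x)=S-2$, and (5) gives the stated value. □

For the football problem of [18], with $k=8$ and $S=4$, this factor is $45/14$.

### 2.2 Sets of vertices

The next two lemmas let us round without keeping the divisions exactly balanced.

**Lemma 2** *For every $A\subseteq V$ we have $N(e_Ae_A^T)\le1/\mu\le3k/2$.*

**Proof:** Complementing $A$ does not change $\Pi(e_Ae_A^T)$, and this vector vanishes if $|A|\le1$. So assume $2\le a=|A|\le n/2$, and let $q$ be the remainder of $a$ modulo $S$. Take an equipartition with $x(\delta(A))=q(S-q)$ and average it over the permutations preserving $A$.

The result is $\bar x+\kappa\Pi(e_Ae_A^T)$, where $\kappa$ is its value inside $A$, plus its value outside $A$, minus twice its value across the cut. The degree equations give
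$$\kappa=(S-1)\Big(\frac1{a-1}+\frac1{n-a-1}\Big)\Big(1-\frac{q(S-q)}{\mu a(n-a)}\Big).$$
If $a\le S$, the last factor equals $\frac{(a-1)(n-S)}{(S-1)(n-a)}$, so $\kappa\ge1/2\ge\mu$. If $a>S$, then $\mu a(n-a)\ge S(S-1)/2$. The last factor is then at least $1/4$, and $\kappa\ge(S-1)/(n-2)\ge\mu$. □

**Lemma 3** *Let $S\ge16$, and let $A_1,\dots,A_k$ be disjoint sets with $S/8\le|A_t|\le2S$. Then $Z=\sum_te_{A_t}e_{A_t}^T$ satisfies $N(Z)=O(1)$.*

**Proof:** Put $s=\lfloor S/8\rfloor$. First consider $r\le k$ disjoint sets of size exactly $s$, with union $A$ and corresponding matrix $Z'$. Place them in different divisions, and fill the remaining places uniformly at random.

The expected incidence vector $x$ agrees with $Z'$ inside $A$. Across the cut it equals $\alpha=(S-s)/(n-rs)\le1/k$. Outside $A$ it equals some $\beta\le(S-1)/(n-rs-1)\le2\alpha$. Therefore
$$\Pi Z'=\Pi x+(2\alpha-\beta)\Pi(e_Ae_A^T),$$
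and Lemma 2 gives $N(Z')\le4$.

Now keep each $A_t$ with probability $\binom{|A_t|}2/\binom{2S}2$, and replace each kept set by a random subset of size $s$. Off the diagonal, the resulting $Z'$ has expectation $\binom s2Z/\binom{2S}2$. Convexity of $N$ completes the proof. □

## 3 Eigenvalues of sign-positive points

The main result of this section bounds $\Lambda(x)$ for sign-positive points. We begin with two lemmas.

**Lemma 4** *If $x$ is sign-positive, then $y^TXy\ge-\|y\|_\infty\|y\|_1$ for every real vector $y$.*

**Proof:** Scale so that $\|y\|_\infty=1$. Independently set $z_i=\operatorname{sign}(y_i)$ with probability $|y_i|$, and $z_i=0$ otherwise. Then $0\le\mathbb E\,z^TXz=y^TXy+\|y\|_1-\|y\|^2$. □

The next proof freezes coordinates one at a time, in the manner of Beck and Fiala [2].

**Lemma 5** *If $x$ is sign-positive, the negative eigenvalues of any $m\times m$ principal submatrix $X'$ of $X$ sum to at least $-m$.*

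**Proof:** Let these eigenvalues be $\lambda_1\le\dots\le\lambda_d<0$, and let $W_j$ be spanned by orthonormal eigenvectors for the first $j$ of them. We build a martingale $0=y_0,y_1,\dots,y_d$ in $[-1,1]^m$ such that $y_j$ has $j$ marked coordinates equal to $\pm1$.

Given $y_{j-1}$, choose a nonzero $v\in W_j$ that vanishes on its marked coordinates. The line $y_{j-1}+\mathbb Rv$ meets the cube in a segment, possibly a single point. Let $y_j$ be a random endpoint of this segment, with mean $y_{j-1}$. Some coordinate with $v_i\ne0$ now equals $\pm1$, and we mark it.

Put $t_j=\mathbb E\|y_j-y_{j-1}\|^2$. Then $t_1+\dots+t_j=\mathbb E\|y_j\|^2\ge j$. Lemma 4, the martingale property and summation by parts give, in turn,
$$-m\le\mathbb E\,y_d^TX'y_d\le\sum_j\lambda_jt_j\le\sum_j\lambda_j.\qquad\square$$

**Theorem 2** *Every sign-positive point satisfies $\Lambda(x)=O\big(k^{1/4}\sqrt{S/\log k}\big)$.*

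**Proof:** Let $Xy=-\Lambda y$ with $\|y\|=1$ and $\Lambda=\Lambda(x)>0$. The rows of $X$ have length at most $\sqrt S$, so $\|y\|_\infty\le\sqrt S/\Lambda$. Since $\|y\|_1\le\sqrt n$, Lemma 4 gives $\Lambda^2\le S\sqrt k$. This settles the case of bounded $k$.

Let $k$ be large and put $\ell=\log k$. We may assume $\Lambda^2\ge S\sqrt k/\ell$, so that $\|y\|_\infty\le\sqrt\ell\,k^{-1/4}$. We use a standard logarithmic cutoff. Let $\phi_i=0$ if $\sqrt S|y_i|\le k^{-1/8}$, let $\phi_i=1$ if $\sqrt S|y_i|\ge k^{-1/16}$, and interpolate linearly in $\log|y_i|$. The vector with entries $w_i=\phi_iy_i$ satisfies
$$\|w\|_1\le k^{1/8}\sqrt S,\qquad\|Xw-Xy\|_\infty\le S\|w-y\|_\infty\le k^{-1/16}\sqrt S.$$
We also have the identity
$$w^TXw=-\Lambda\|w\|^2-\tfrac12\sum_{i,j}X_{ij}y_iy_j(\phi_i-\phi_j)^2.$$
Since $st\log^2(s/t)\le(s-t)^2$ for $s,t>0$, we get $|y_iy_j|(\phi_i-\phi_j)^2\le(16/\ell)^2(y_i^2+y_j^2)$. Hence $w^TXw\le256S/\ell^2$.

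Put $a=20\sqrt S/\ell$ and $U=\{i:\Lambda|y_i|>2a\}$. For large $k$, every $i\in U$ has $\operatorname{sign}(y_i)(Xw)_i\le-a$.

Suppose that $|U|\ge k^{1/5}$. Let $v_i=a\operatorname{sign}(y_i)/|U|$ on $U$ and $v_i=0$ elsewhere. Then $v^TXv\le\|v\|_1^2=a^2$ and $v^TXw\le-a^2$, so
$$(v+w)^TX(v+w)\le-144S/\ell^2.$$
But $\|v+w\|_\infty\|v+w\|_1=O(Sk^{1/8-1/5})$, which contradicts Lemma 4 for large $k$.

Thus $|U|<k^{1/5}$, and the restriction $y_U$ has $\|y_U\|_1\le\sqrt\ell\,k^{-1/20}$. For large $k$, the vector $y'=y-y_U$ therefore satisfies
$$y'^TXy'\le-\Lambda+2\Lambda\|y_U\|^2+\|y_U\|_1^2\le-\Lambda/2.$$
Since $\|y'\|_\infty\le2a/\Lambda$, Lemma 4 gives $\Lambda^2\le4a\sqrt n=80S\sqrt k/\ell$. □

## 4 Rounding a sign-positive point

In this section we prove a converse to (5) for sign-positive points. We round with a Cholesky factor whose rows are short once the diagonal is removed.

Call a symmetric matrix $Y$ *$(\lambda,b)$-tame* if it meets two conditions:

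1. All entries have absolute value at most one, $\|Y\|\le b$, and every row has squared length at most $b$.
2. For some ordering of $V$ we have $Y+\lambda I=\Gamma\Gamma^T$ with $\Gamma=\Delta+L$. Here $\Delta$ is a positive diagonal matrix, $L$ is strictly lower triangular, and every row of $L$ has squared length at most 3.

Let $\mathcal B$ be the compact set of symmetric matrices that satisfy condition 1 with $b=k$, and let $N^*=\max_{Y\in\mathcal B}N(Y)$.

**Lemma 6** *Let $\lambda\ge2k$. Every $Y\in\mathcal B$ is $(\lambda,\lambda)$-tame. If $x$ is sign-positive, $\lambda\ge2\Lambda(x)$ and $b\ge S$, then $X$ is $(\lambda,b)$-tame.*

**Proof:** For $Y\in\mathcal B$, use any ordering. A row of $L$ has squared length $v^T(Y'+\lambda I)^{-1}v$, where $Y'$ is a leading principal submatrix and $v$ is part of a row of $Y$. This is at most $k/(\lambda-k)\le1$.

For $t\ge-\lambda/2$ we have $\frac1{\lambda+t}\le\frac1\lambda+\frac{2\max\{0,-t\}}{\lambda^2}$. By Lemma 5, every principal submatrix $X_A$ therefore satisfies
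$$\operatorname{tr}(X_A+\lambda I)^{-1}\le|A|\,\frac{\lambda+2}{\lambda^2}.$$
So for some $i\in A$, the $i$th diagonal entry of this inverse is at most $(\lambda+2)/\lambda^2$. Starting with $A=V$, place such a vertex last and repeat on the remaining vertices. In the resulting Cholesky factorization, $\Delta_{ii}^2$ is the reciprocal of that entry, so $\Delta_{ii}^2\ge\lambda-2$. Row $i$ of $L$ has squared length $\lambda+1-\Delta_{ii}^2\le3$. □

**Lemma 7** *Let $S\ge\max\{k,16\}$, $\tau\ge36$ and $\lambda=\tau k\le b$. Every $(\lambda,b)$-tame matrix $Y$ satisfies*
$$N(Y)\le O(\lambda)+O\Big(\frac bk\exp(-\tau/72)\Big)N^*.$$

**Proof:** *The factor.* We have $\lambda/2\le\Delta_{ii}^2\le2\lambda$, and both $\|\Gamma\|$ and $\|L\|$ are $O(\sqrt b)$. For $i>j$,
$$(L\Delta)_{ij}=Y_{ij}-(LL^T)_{ij}.$$
Hence the entries of $L\Delta$ are at most 4 in absolute value, and its columns have length $O(\sqrt b)$. In particular $|L_{ij}|\le6/\sqrt\lambda$. The matrix $L^{(2)}=(L_{ij}^2)$ has row sums at most 3 and column sums $O(b/\lambda)$, so $\|L^{(2)}\|^2=O(b/\lambda)$.

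*A random vector.* Give the vertices independent uniform colors $\chi(i)\in\{1,\dots,k\}$. Fix a color $t$. Put $g_i=\sqrt{k-1}$ if $\chi(i)=t$, and $g_i=-1/\sqrt{k-1}$ otherwise. The $g_i$ are independent, with mean zero and variance one. Their two values differ by $h=k/\sqrt{k-1}\le\sqrt{2k}$, so
$$h|L_{ij}|\le9/\sqrt\tau\le\sqrt\tau/2.$$
Let $\xi=Lg$, and let $\iota_i$ indicate the event $|\xi_i|\ge\sqrt\tau/2$. Each $\xi_i$ has variance at most 3 and summands bounded by $9/\sqrt\tau$. Bernstein's inequality [5] gives
$$\mathbb E\,\iota_i\le2\exp\Big(-\frac{\tau/8}{3+3/2}\Big)=2\exp(-\tau/36)=:\varepsilon^2<1.$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,|s|-\sqrt\tau\}\}$, so that $|s-\psi(s)|\le2\sqrt\tau$. Set
$$\eta_i=\psi(\xi_i)-\mathbb E\,\psi(\xi_i),\qquad f=\Gamma g-\eta.$$
With $M=\mathbb E\,\eta g^T$ and $H=\mathbb E\,\eta\eta^T$, we have $\mathbb Ef=0$ and
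$$\mathbb E\,ff^T=Y+\lambda I-R,\qquad R=M\Gamma^T+\Gamma M^T-H.\tag{6}$$

*The error $R$.* For a function $F$ of $g$, let $\partial_jF$ be its difference quotient between the two values of $g_j$. Then $\mathbb E\,Fg_j=\mathbb E\,\partial_jF$, and the Efron–Stein inequality [5] states that $\operatorname{Var}F\le\sum_j\mathbb E(\partial_jF)^2$. By the mean value theorem,
$$|\partial_j\eta_i|\le|L_{ij}|\,\iota_i,\qquad|\partial_j\eta_i-L_{ij}\psi'(\xi_i)|\le hL_{ij}^2\,\iota_i.$$
The first bound gives $|M_{ij}|\le\varepsilon^2|L_{ij}|$ and $H_{ii}\le3\varepsilon^2$. The second gives, for every vector $a$,
$$\sum_j\big(\partial_j(a^T\eta)\big)^2\le\big(\|L\|+h\|L^{(2)}\|\big)^2\sum_ia_i^2\iota_i.$$
Thus $\|H\|=O(\varepsilon^2b)$. Bessel's inequality gives $MM^T\preceq H$, so $\|M\|=O(\varepsilon\sqrt b)$.

It follows that $\|R\|=O(\varepsilon b)$. The entries of $M\Delta$, $ML^T$ and $H$ are $O(\varepsilon^2)$, and hence so are those of $R$. Finally, write $R=M\Gamma^T+\Delta M^T+LM^T-H$. The rows of all four terms have length $O(\varepsilon\sqrt b)$:

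- For $M\Gamma^T$, use the row lengths of $M$ and the bound on $\|\Gamma\|$.
- For $\Delta M^T$, use the column lengths of $L\Delta$.
- For $LM^T$, use the bound on $\|M\|$.
- For $H$, use $(H^2)_{ii}\le\|H\|H_{ii}$.

Since $b\ge k$, we conclude that $R\in O(\varepsilon b/k)\,\mathcal B$, and so $N(R)\le O(\varepsilon b/k)N^*$.

*The rounding.* Write $f^t$ for the vector $f$ belonging to color $t$. We have $f_i=\Delta_{ii}g_i+\xi_i-\eta_i$ and $|\xi_i-\eta_i|\le4\sqrt\tau$. Therefore
$$-6\sqrt\tau\le f_i^t\le4\sqrt\tau+2k\sqrt\tau\,[\chi(i)=t],$$
where brackets denote an indicator. Define
$$p_{it}=\frac1{2k}\Big(1+\frac{f_i^t}{12\sqrt\tau}\Big),\qquad\text{so that}\qquad\frac1{4k}\le p_{it}\le\frac2{3k}+\frac{[\chi(i)=t]}{12}.$$
Given $\chi$, independently put each vertex $i$ in the set $A_t$ with probability $p_{it}$, and in none of the sets with the remaining probability. Let $Z=\sum_te_{A_t}e_{A_t}^T$. By (6),
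$$\mathbb E\,Z_{ij}=\frac1{4k}+\frac{Y_{ij}-R_{ij}}{576\lambda}\qquad(i\ne j).$$
Hence $N(Y)\le576\lambda\,\mathbb E\,N(Z)+N(R)$.

If color $t$ is used at most $4S$ times, the conditional mean of $|A_t|$ lies in $[S/4,S]$. Two applications of Chernoff's bound show that Lemma 3 applies except with probability $O(k)\exp(-\Omega(S))$. In every case $N(Z)\le3k^2/2$ by Lemma 2. Since $k\le S$, we obtain $\mathbb E\,N(Z)=O(1)$. □

**Theorem 3** *If $S\ge k$, every sign-positive point satisfies*
$$\Lambda(x)\le N(x)\le O\big(k\log(2S/k)+\Lambda(x)\big).$$

**Proof:** The lower bound follows from (5). By Lemma 1 we may assume $S\ge16$. Apply Lemmas 6 and 7 to the members of $\mathcal B$, with $\tau$ a sufficiently large absolute constant. This gives $N^*\le O(k)+N^*/2$, so $N^*=O(k)$.

Now apply the same lemmas to $X$, with $\tau=72\log(2S/k)+2\Lambda(x)/k$ and $b=\max\{S,\tau k\}$. Then $(b/k)\exp(-\tau/72)=O(1)$, so $N(x)=O(\tau k)$. □

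## 5 Fractional points far from the polytope

### 5.1 Blocks

A *block* is a set $D\subseteq V$ of $d=pS$ vertices with $p\ge\min\{k,4\}$. Put $\mu_D=(S-1)/(d-1)$, so that $\frac2{3p}\le\mu_D\le\frac1p$. A symmetric matrix $G$ on $D$ is *admissible* if $Ge_D=0$ and all its entries have absolute value at most $g_D=\mu_D/80$.

Given such a $G$, define on the edges inside $D$
$$x_{ij}=\mu_D+G_{ij}+F_{ij},\qquad F_{ij}=\frac1{d-2}\Big(G_{ii}+G_{jj}-\frac{\operatorname{tr}G}{d-1}\Big).$$
All degree sums equal $S-1$. Since $d\ge6$, we have $|F_{ij}|\le4g_D/(d-1)$, and so
$$\tfrac{39}{40}\mu_D\le x_{ij}\le\tfrac{41}{40}\mu_D.\tag{7}$$
With $F_{ii}=-G_{ii}$, the matrix of the block is
$$X_D=\mu_De_De_D^T+G+(1-\mu_D)I+F,\qquad\|F\|\le5g_D=\mu_D/16.\tag{8}$$
In particular, $0\preceq(1-\mu_D)I+F\preceq I$.

An *assembled point* consists of disjoint blocks of this kind together with ordinary divisions on the remaining vertices. All other entries are zero. It lies in $\bar Q$.

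**Lemma 8** *If $k\ge4$, every assembled point lies in $P$.*

**Proof:** Consider first a local, cycle or clique inequality. It suffices to find, for each block, an equipartition of that block which contributes at least as much to the left side as $x$ does. By (7), the entries in a block are at most $\frac{S-1}{3S-1}\le\frac13$.

For a local inequality, enclose its support within $D$ in a set of $3S$ vertices of $D$, and split this set at random into three divisions.

If $r$ edges of a cycle lie in $D$, they contain a matching of size $\lceil r/3\rceil\le p\lfloor S/2\rfloor$. This matching can be placed inside divisions.

For a clique inequality, (7) shows that a set $U\subseteq D$ with $S<|U|\le d/2$ has $x(\delta(U))\ge\frac{39}{80}S(S-1)\ge S^2/4$. Thus (3) holds within $D$, and each clique inequality of $D$ is tight at some equipartition of $D$.

Finally, a set of $k+1$ vertices has two members in an ordinary division or $p+1$ members in a block of size $pS$. In the second case their total weight is at least $\binom{p+1}2\cdot\frac{39}{40}\cdot\frac2{3p}\ge1$. □

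For $z\in\{0,\pm1\}^V$, let $\sigma_D(z)=z_D^TX_Dz_D-|e_D^Tz|$. The slack of an assembled point in (2) is at least the sum of $\sigma_D(z)$ over its blocks.

**Lemma 9** *Let $w$ be the number of nonzero entries of $z$ in $D$. If $w\le1$, then $\sigma_D(z)=0$. If $w\ge2$, then*
$$\sigma_D(z)\ge z^TGz+\tfrac1{16}\min\{w,\mu_Dw^2\}.$$

**Proof:** The first statement is immediate. For the second, put $h=|e_D^Tz|$. By (8),
$$\sigma_D(z)\ge z^TGz+(1-\mu_D)(w-h)+\mu_Dh(h-1)-\mu_Dw/16.$$
The two middle terms are nonnegative. If $h\le w/2$, the first of them is at least $w/4$. Otherwise $h\ge2$, and the second is at least $\mu_Dw^2/8$. The result follows because $\mu_Dw\le\min\{w,\mu_Dw^2\}$. □

### 5.2 Points with one block

In this subsection there is a single block $D$ of $\min\{k,4\}S$ vertices, so $g_D\ge1/480$.

**Lemma 10** *Some assembled point $x\in T_2$ has $\Lambda(x)\ge S/240-1$.*

**Proof:** Take $G=-g_Dvv^T$, where $v$ has $S$ entries $1$, $S$ entries $-1$ and no other nonzero entries. By (8), $\Lambda(x)\ge2g_DS-1$.

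It suffices to check (1) for $U,W\subseteq D$ with $u=|U|\le2$ and $r=|W|\ge u$. By (7), its left side is at most
$$\mu_D\Big(\tfrac{41}{40}ur-\tfrac{39}{40}\tbinom r2\Big)\le2u\mu_D\le u.\qquad\square$$

**Lemma 11** *If $S$ exceeds an absolute constant, some assembled point $x\in\Sigma\cap T$ has $N(x)=\Omega(k\log(1+S/k))$.*

**Proof:** Let $m$ be an integer with $36^m\le S$. Take a maximal set of unit vectors in $\mathbb R^m$ at mutual distance at least one, and add their negatives. A volume comparison shows that the resulting set $\mathcal N$ has size $\nu\le2\cdot3^m\le6^m$. For every $\eta\in\mathbb R^m$, some $\omega\in\mathcal N$ has $\eta^T\omega\le-\|\eta\|/2$.

Choose disjoint sets $B_\omega\subseteq D$ of size $t=\lfloor2S/\nu\rfloor\ge S/\nu$. Put $v_i=\omega$ for $i\in B_\omega$ and $v_i=0$ elsewhere, and let $G_{ij}=g_Dv_i^Tv_j$. This matrix is admissible and positive semidefinite. By (8) and Lemma 9, the assembled point lies in $\Sigma\cap T$.

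For $z\in\mathbb R^V$, let $y_\omega$ be the average of $z$ over $B_\omega$. Write
$$y_\omega=a+\eta^T\omega+r_\omega,$$
where $r$ is orthogonal to the constant and linear functions on $\mathcal N$. The three parts are mutually orthogonal. Let $A$ be the matrix of the quadratic form
$$\Phi(z)=8a^2+8\|r\|^2-\|\eta\|^2.$$
If $z\ge0$, then $\|\eta\|/2\le a+\|r\|$, so $\Phi(z)\ge0$. Hence (4) applies.

We have $\Phi(e)=\Phi(e_D)=8$ and $\langle A,G\rangle=-g_Dm$. Also $a^2+\|r\|^2\le\|y\|^2$ and $\|\eta\|^2\le4\|y\|^2$, while the form $z\mapsto\|y\|^2$ has trace $\nu/t$. So the trace norm of $A$ is at most $12\nu^2/S\le12$. By (8),
$$\langle A,X\rangle\le16-\frac m{480},\qquad\langle A,\bar X\rangle\le\frac8k+\frac{12\cdot36^m}S.$$
For $m\ge m_0=15360$, inequality (4) gives $N(x)=\Omega(m\min\{k,S/36^m\})$. Assume $S\ge36^{m_0}$ and take $m=\max\{m_0,\lfloor\log_{36}(S/k)\rfloor\}$. The bound is then $\Omega(k\log(S/k))$ if $S/k\ge36^{m_0}$, and $\Omega(S)$ otherwise. □

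### 5.3 A chain of blocks

We now show that Theorem 2 is sharp for $S\ge k$. A small block receives an indefinite perturbation. A chain of growing blocks forces any test vector that exploits this perturbation to have many nonzero entries in the largest block, where Lemma 9 supplies enough slack.

**Theorem 4** *There is an absolute constant $c_0>0$ such that, whenever $S\ge k$, some $x\in T$ has*
$$\Lambda(x)\ge c_0k^{1/4}\sqrt{S/\log k}-1.$$
*If $k\ge4$, this point also lies in $P$.*

**Proof:** For $k<256$, use the single block of §5.2 with $G=g_D(uv^T+vu^T)$. Here $u$ and $v$ have entries $0,\pm1$, sum zero, and disjoint supports of sizes $2$ and $2S-2$. Since $|z^TGz|\le4g_Dw=\mu_Dw/20$, Lemma 9 gives $x\in T$. By (8), $\Lambda(x)\ge2g_D\sqrt{S-1}-1$. Lemma 8 completes this case.

*Construction.* For $k\ge256$, put $J=\lfloor\log_4k\rfloor-2\ge2$ and $s=2^JJ$. Then $J^2s\le4^{J+1}\le S$. Choose disjoint sets $B_0,\dots,B_J$ with $|B_j|=4^{j+1}S$; their total size is less than $n$. Put
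$$h_1=1,\qquad h_j=\sqrt J\quad(1<j<J),\qquad h_J=J.$$
Let $u^0$ have $s$ nonzero entries, all in $B_0$ and equal to $\pm1$. For $j\ge1$, let $u^j$ equal $\pm1/(2^jh_j)$ on $B_j$ and zero elsewhere. Choose the signs so that each vector sums to zero.

For $0\le j<J$, let $D_j=B_j\cup B_{j+1}$, so that $\mu_{D_j}\ge4^{-j}/30$. Write $\gamma_j=z^Tu^j$ and $\theta=10^{-4}$, and define $G_j$ by
$$z^TG_0z=\theta(3\gamma_0^2-2\gamma_0\gamma_1),\qquad z^TG_jz=\theta h_j^2(\gamma_j-\gamma_{j+1})^2\quad(1\le j<J).$$
The entries of $G_j$ are at most $3\theta4^{-j}$ in absolute value, so $G_j$ is admissible on $D_j$.

Form one assembled point from the $D_j$ with $j$ even, and another from those with $j$ odd. In each, make any uncovered $B_j$ a block with $G=0$. Let $x$ be the average of the two points. By Lemma 8, $x\in P$.

*Feasibility.* Fix $z\in\{0,\pm1\}^V$, and let $w_j$ count its nonzero entries in $D_j$. It suffices to show that $\sum_j\sigma_{D_j}(z)\ge0$. The terms with $j\ge1$ are nonnegative by Lemma 9, so we may assume $w_0\ge2$.

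Let $i$ be the first index with $w_i\le1$, or $i=J$ if there is none. Since $\sum_{1\le j<J}h_j^{-2}\le2$, the Cauchy–Schwarz inequality gives
$$\sum_{j<i}z^TG_jz\ \ge\ \theta\Big(3\gamma_0^2-2\gamma_0\gamma_1+\tfrac12(\gamma_1-\gamma_i)^2\Big)\ \ge\ \theta(\gamma_0^2-2\gamma_0\gamma_i).\tag{9}$$
If $i<J$, then $|\gamma_i|\le1/2$. As $\gamma_0$ is an integer, the right side of (9) is nonnegative, and Lemma 9 finishes this case.

If $i=J$, put $w=w_{J-1}$. Then $|\gamma_0|\le s$ and $|\gamma_J|\le w/s$. So the right side of (9) is at least
$$-\theta\min\{2s|\gamma_J|,\gamma_J^2\}\ge-2\theta\min\{w,w^2/4^J\}.$$
Lemma 9 gives the block $D_{J-1}$ an additional slack of at least $\frac1{120}\min\{w,w^2/4^J\}$, which covers this loss. Hence $x\in T$.

*The eigenvalue.* Put $\varepsilon=\frac13J\sqrt{s/S}\le\frac13$ and
$$y=\varepsilon\frac{u^0}{\|u^0\|^2}+\sum_{j=1}^J\frac{u^j}{\|u^j\|^2}.$$
Then
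$$\|y\|^2=\frac{\varepsilon^2}s+\frac1{4S}\sum_{j=1}^Jh_j^2\le\frac{J^2}S.$$
The vector $y$ sums to zero on every block and vanishes on the ordinary divisions. It has $\gamma_0=\varepsilon$ and $\gamma_1=\dots=\gamma_J=1$. By (8),
$$y^TXy\le\|y\|^2+\tfrac\theta2(3\varepsilon^2-2\varepsilon)\le\|y\|^2-\tfrac{\theta\varepsilon}2.$$
Therefore $\Lambda(x)\ge\frac\theta6\sqrt{2^JS/J}-1$. Finally, $2^J\ge\sqrt k/8$ and $J\le\log k$. □

## 6 Comparison with semidefinite programming

The upper and lower bounds now fit together.

**Theorem 5** *For all $k\ge2$ and $S\ge3$,*
$$\rho(T)=\begin{cases}\Theta(S)&\text{if }S\le k,\\[2pt]\Theta\Big(k\log(2S/k)+k^{1/4}\sqrt{S/\log k}\Big)&\text{if }S\ge k.\end{cases}$$
*Both $\rho(\bar Q)$ and $\rho(T_2)$ are $\Theta(S)$. Both $\rho(\Sigma)$ and $\rho(\Sigma\cap T)$ are $\Theta(k\log(1+S/k))$. If $k\ge4$, all these estimates remain true after intersecting the relaxations with $P$.*

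**Proof:** Lemma 1 bounds every factor by $11S$. This gives the upper bounds for $\bar Q$ and $T_2$, and all the upper bounds when $S\le k$. For $S\ge k$, apply Theorem 3. On $\Sigma$ we have $\Lambda(x)=0$, and on $T$ we use Theorem 2.

The lower bounds follow from (5), Lemmas 10 and 11, and Theorem 4. The inequality $\rho\ge1$ absorbs the additive constants and covers bounded $S$. By Lemma 8, all the points used lie in $P$ when $k\ge4$. □

**Corollary 1** *Along any sequence of pairs $(k,S)$ with $k\ge2$ and $S\ge3$:*

1. *$\rho(T_2)/\rho(\Sigma)$ is bounded if and only if $S=O(k)$.*
2. *$\rho(T)/\rho(\Sigma)$ is bounded if and only if $S=O(k^{3/2}\log^3k)$.*

*For $k\ge4$, the same statements hold for $T_2\cap P$ and $T\cap P$.*

**Proof:** Both ratios are bounded for $S\le k$. For $r=S/k\ge1$, they have orders
$$\frac r{\log2r}\qquad\text{and}\qquad1+\frac{\sqrt r}{k^{1/4}\sqrt{\log k}\,\log2r}.$$
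The first statement follows at once. For the second, write $r=t\sqrt k\log^3k$. When $t\ge1$, the fraction has order $\sqrt t/(1+\log t/\log k)$, which is bounded exactly when $t$ is. It is also bounded when $t\le1$, because $\sqrt r/\log2r$ is increasing up to a constant factor. □

## 7 Conclusions

The pattern seen experimentally in [17, 18] has a worst-case counterpart. The cuts used in the algorithm of [18] stay within a constant factor of the semidefinite bound while the division size is $O(\sqrt n)$. Allowing both sides of a 2-partition inequality to be large extends this range to $n^{3/5}$, up to logarithmic factors. Beyond that size, for $k\ge4$, all the listed families together fall behind. Theorem 3 shows that the worst surviving points are then detected by a single eigenvector inequality $y^TXy\ge0$.

We have not optimized the constants, so apart from Theorem 1 the results say little about small instances. They also concern the worst choice of weights. We do not know the corresponding factors for distances between points in the plane.
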